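\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\qg}{{\bf g}} \newcommand{\qh}{{\bf h}} \newcommand{\qp}{{\bf p}}
\newcommand{\qq}{{\bf q}} \newcommand{\qr}{{\bf r}} \newcommand{\qu}{{\bf u}}
\newcommand{\qx}{{\bf x}} \newcommand{\qy}{{\bf y}} \newcommand{\qz}{{\bf z}}
\newcommand{\qA}{{\bf A}} \newcommand{\qB}{{\bf B}} \newcommand{\qD}{{\bf D}}
\newcommand{\qF}{{\bf F}} \newcommand{\qG}{{\bf G}} \newcommand{\qI}{{\bf I}}
\newcommand{\qK}{{\bf K}} \newcommand{\qQ}{{\bf Q}} \newcommand{\qR}{{\bf R}}
\newcommand{\qW}{{\bf W}}
\newcommand{\qDe}{\boldsymbol{\Delta}} \newcommand{\qGa}{\boldsymbol{\Gamma}}
\newcommand{\qOm}{\boldsymbol{\Omega}}
\newcommand{\bbT}{{\mathbb T}}
\newcommand{\calA}{{\mathcal A}} \newcommand{\calB}{{\mathcal B}}
\newcommand{\calC}{{\mathcal C}} \newcommand{\calH}{{\mathcal H}}
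\newcommand{\calS}{{\mathcal S}}
\newcommand{\Ex}{{\sf E}} \newcommand{\mmse}{{\sf mmse}}
\newcommand{\sym}{{\sf sym}} \newcommand{\Cov}{{\sf Cov}}
\newcommand{\rmi}{{\rm i}} \newcommand{\rmd}{{\rm d}}

\begin{document}

\title{Compressed Sensing with Runs of DFT Rows:\\ Exact Free Entropy and Threshold Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replica calculations predict that in noisy compressed sensing, random rows of the discrete Fourier transform (DFT) have a lower Bayes-optimal mean-square-error (MSE) than Gaussian matrices. They also suggest that spatial coupling can make this MSE reachable by message passing. We prove both statements for i.i.d.\ complex signals whose law is invariant under a quarter turn, has a finite fourth moment, and has a Lipschitz posterior mean. Bernoulli-Gaussian and QAM signals are examples. The key observation is that a partial DFT matrix becomes spatially coupled when its rows are selected in runs of consecutive frequencies. With long runs and an arbitrarily small seed of directly measured entries, message passing comes arbitrarily close to the predicted MSE using a bounded number of fast Fourier transforms. Since runs cannot increase the mutual information, we deduce the replica formula for independently selected rows, at every positive noise level and for all large transform lengths, primes included. The formula for the MSE requires a unique minimizer of the replica potential, which excludes at most countably many measurement rates.
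\end{abstract}

\section*{\sc I. Introduction}

Compressed sensing (CS) recovers a signal of dimension $N$ from $M=\alpha N$ noisy linear measurements. When the signal distribution is known, the benchmark is the mean-square-error (MSE) of the posterior mean. For i.i.d.\ Gaussian matrices this benchmark has been determined rigorously \cite{RP,BMDK}. Approximate message passing (AMP) misses it in an interval of rates, and spatial coupling closes the gap \cite{Krz,DJM}.

Rows of the discrete Fourier transform (DFT) are far cheaper to store and apply than Gaussian rows. The replica method predicts that they are also more accurate in noise \cite{TUK,TCVS}. Wen and Wong \cite{WW} extended the replica calculation to spatially-coupled matrices with orthogonal blocks. They found that the Bayes-optimal threshold $\alpha_{\sf c}$ of the row-orthogonal ensemble lies below the Gaussian one, and suggested that a suitably coupled DFT design would take message passing down to it. This raises two questions. Do DFT rows really have the predicted Bayes-optimal performance? Can they be coupled without giving up their advantage?

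The published proofs that we know of for the first question need rotational invariance. They treat products involving a Gaussian factor \cite{BMMK}, or rotationally invariant matrices at high noise \cite{LFSW}. Universality theorems cover iterative algorithms run on Fourier matrices \cite{DLS,WZF,GJKP}, but they do not locate the Bayes-optimal threshold. The survey \cite{Mal} lists Bayes-optimal estimation with such designs as an open problem. For the second question, coupled designs built from Gabor windows \cite{JM} or from DFT blocks \cite{BSK} perform well in simulations, and a rigorous state evolution for blocks of fast transforms is posed as open in \cite{PHV}. Takeuchi \cite{Tak} proved a state evolution for coupled rotationally invariant matrices, and their optimality in the noiseless limit. In these block constructions, different block rows are not orthogonal to one another.

In this paper we answer both questions without using blocks. We select the rows of a single DFT matrix in \emph{runs} of consecutive frequencies, with mean length $L$. The rows remain exactly orthonormal. At the same time, each signal entry interacts mainly with the entries within distance about $N/L$, so the system is spatially coupled. For signals satisfying assumption (A) below, and for every positive noise level, we prove the following.
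\begin{itemize}
\item The replica formula for the mutual information holds for every fixed $L$, including independent selection ($L=1$). No condition is placed on the factors of $N$. For $L=1$, the formula for the MSE also holds whenever the replica potential has a unique minimizer (Proposition \ref{P1}).
\item For large $L$, and with an arbitrarily small fraction of directly measured entries, message passing comes arbitrarily close to this MSE (Proposition \ref{P2}).
\item This MSE is strictly smaller than the value for Gaussian matrices (Proposition \ref{P4}).
\end{itemize}
Asymptotically, then, runs cost no information, and together with a seed they remove the algorithmic gap.

Several tools come from earlier work. The decoder is turbo CS \cite{MYP}, also known as orthogonal or vector AMP \cite{MP,RSF}, with position-dependent variances. Using a coupled system and an area argument to evaluate an uncoupled one goes back to \cite{GMU,BMDK}. Those papers compare the two systems by interpolation, whereas here a rearrangement inequality of the type in \cite{Tchen} suffices. Our proof of threshold saturation adapts the sliding method for elliptic equations \cite{BN}. Our state evolution is a position-dependent analogue of \cite{DLS}, which we prove with Poincar\'e inequalities \cite{Cha}.

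\section*{\sc II. Problem Formulation}

Let $\qF$ be the unitary DFT matrix, $F_{kj}=N^{-1/2}e^{-2\pi\rmi kj/N}$ for $k,j\in{\mathbb Z}_N$. We consider
\begin{equation}\label{model}
\qy=\qD^{1/2}\qF\qx+\qz,\qquad \qD={\rm diag}(D_0,\dots,D_{N-1}),
\end{equation}
where $\qz\sim\mathcal{CN}({\bf 0},\qI)$, the gains $\qD$ are known, and $\qx,\qz,\qD$ are independent. Each gain has the law of a variable $D\in[0,\beta]$ with $\Ex D>0$. The main case is \emph{row selection} at rate $\alpha\in(0,1)$ and noise variance $\sigma^2$. There $D=\beta=\sigma^{-2}$ with probability $\alpha$, and $D=0$ otherwise.

Fix $L\ge1$. Attach to each frequency $k$ an independent mark $(\zeta_k,d_k)$, where $\zeta_k$ is Bernoulli$(1/L)$ and $d_k$ is an independent copy of $D$. Set $D_k=d_{k'}$, where $k'$ is the last index at or cyclically before $k$ with $\zeta_{k'}=1$. If no such index exists, take $k'=0$. Thus the gains are constant on runs and i.i.d.\ from run to run. The Gram matrix is $\qK\triangleq\qF^H\qD\qF$.

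The entries of $\qx$ are i.i.d.\ copies of a complex variable $x$ with $P\triangleq\Ex|x|^2>0$. For $z\sim\mathcal{CN}(0,1)$, let $\eta_s(p)\triangleq\Ex\{x\,|\,x+s^{-1/2}z=p\}$. We assume throughout:
\begin{quote}
(A) The variables $\rmi x$ and $x$ have the same law, $\Ex|x|^4<\infty$, and $\eta_s$ is Lipschitz, uniformly for $s$ in compact subsets of $(0,\infty)$.
\end{quote}
The Jacobian of $\eta_s$ is proportional to the posterior covariance. Hence (A) holds for the complex Bernoulli-Gaussian prior of \cite{WW} and for every bounded prior with the stated symmetry.

We study the Bayes-optimal MSE $N^{-1}\Ex\|\qx-\Ex\{\qx|\qy,\qD\}\|^2$ and the mutual information in nats,
\[
i_{N,L}\triangleq N^{-1}I(\qx;\qy\,|\,\qD).
\]
For row selection, the free entropy in the normalization of \cite{WW} is $-i_{N,L}-\alpha$. Limits $N\to\infty$ run through all integers, with the other parameters fixed.

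A \emph{seed of size $\delta\in(0,1)$} consists of the extra measurements $\sqrt\beta\,x_j+z'_j$ for $0\le j<\delta N$, with independent standard noise. For row selection these are direct samples at noise variance $\sigma^2$.\footnote{Zero padding serves equally well. If these entries are zero, the decoder can draw values for them from the prior and add their contribution to $\qy$. All physical measurements are then Fourier samples.}

\section*{\sc III. Analytical Results}

We begin with a scalar measurement. Suppose $\sqrt s\,\xi+z$ is observed together with side information, and $z$ is independent of both $\xi$ and that information. The conditional mutual information $J(s)$ satisfies \cite{GSV,PP}
\begin{equation}\label{deriv}
J'=\Ex\,c,\qquad J''=-\Ex\{c^2+|\tilde c|^2\},
\end{equation}
where $c$ and $\tilde c$ are the posterior variance and pseudo-variance of $\xi$. Hence $|J''|\le2\Ex|\xi|^4$. Also $J''\le-(J')^2$, which says that $e^J$ is concave.

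Let $I(s)\triangleq I(x;\sqrt s\,x+z)$, so that $I'=\mmse$ is the scalar Bayes-optimal MSE. Define
\[
\nu(s)\triangleq\frac{\mmse(s)}{1-s\,\mmse(s)},\qquad
\chi(v)\triangleq\sup_{s\ge0}\{I(s)-\log(1+sv)\}.
\]
By (\ref{deriv}), $\nu$ is continuous, positive and nonincreasing, with $\nu(0)=P$. The function $\chi$ is lower semicontinuous and nonincreasing. It is finite for $v>0$ and zero for $v\ge P$. The tangent to $e^I$ at $s$ is a multiple of $s'\mapsto1+s'\nu(s)$, so for $s>0$
\begin{equation}\label{tangent}
I(s)\le\chi(v)+\log(1+sv),\quad\text{with equality if and only if }v=\nu(s).
\end{equation}

The \emph{potential} and its minimum are
\begin{equation}\label{pot}
U(v)\triangleq\chi(v)+C(v),\qquad C(v)\triangleq\Ex\log(1+Dv),\qquad\Psi\triangleq\min_{v\ge0}U(v).
\end{equation}
Define $\varsigma(v)\in(0,\beta]$ and $\varepsilon(v)$ by
\[
\frac{\varsigma(v)}{1+\varsigma(v)v}=\Ex\frac{D}{1+Dv},\qquad
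\varepsilon(v)\triangleq\Ex\frac{v}{1+Dv}=\frac{v}{1+\varsigma(v)v}.
\]
Jensen's inequality gives, for all $v,v'\ge0$,
\begin{equation}\label{jensen}
C(v')-C(v)\le\log\frac{1+\varsigma(v)v'}{1+\varsigma(v)v}.
\end{equation}
A minimizer $v$ of $U$ therefore also minimizes $v'\mapsto\chi(v')+\log(1+\varsigma(v)v')$. By (\ref{tangent}),
\begin{equation}\label{fixed}
v=\nu(\varsigma(v))\in[\nu(\beta),P],\qquad\varepsilon(v)=\mmse(\varsigma(v)).
\end{equation}
Let $v_-$ and $v_+$ be the smallest and the largest minimizer. For row selection, $\Psi$ is concave in $\alpha$ and each minimizer gives a supergradient $\log(1+\beta v)$. So for fixed $\sigma^2$ we have $v_-=v_+$ for all but countably many $\alpha$.

\begin{Proposition}\label{P1}
Assume (A). For every fixed $L\ge1$,
\[
\lim_{N\to\infty}i_{N,L}=\Psi .
\]
For row selection with $L=1$ and $v_-=v_+$, the Bayes-optimal MSE converges to $\varepsilon(v_+)$. Neither statement involves a seed.
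\end{Proposition}

\begin{Proposition}\label{P2}
Assume (A), and fix $\kappa>0$ and a seed size $\delta$. For every sufficiently large $L$ there is an $n$, independent of $N$, such that the $n$th iterate of the decoder (\ref{alg}) satisfies
\[
\lim_{N\to\infty}N^{-1}\Ex\|\hat\qx^n-\qx\|^2\le\varepsilon(v_+)+\kappa .
\]
Conversely, if $\delta$ is small enough in terms of $\kappa$, then for every $L$ the MSE of any estimator using the same measurements has lower limit at least $\varepsilon(v_-)-\kappa$.
\end{Proposition}

We prove Proposition \ref{P2} first and then deduce Proposition \ref{P1}.

\subsection*{A. Two Information Inequalities}

\begin{Lemma}\label{merge}
Let $\qx$ be any random vector with finite second moments. Partition the frequencies into classes, and give the classes i.i.d.\ gains. Merging two classes does not increase $I(\qx;\qy|\qD)$.
\end{Lemma}

\begin{IEEEproof}
Fix the other gains, and let $\phi(d,d')$ be the mutual information when the two classes have gains $d$ and $d'$. Let $d<d'$, and let $\qy_0$ be the output at $(d,d)$. Raising the gain of the first or second class to $d'$ is equivalent to adding a measurement $\qy_1$ or $\qy_2$ of that class with gain $d'-d$. The three outputs are independent given $\qx$, so
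\[
\phi(d',d)+\phi(d,d')-\phi(d,d)-\phi(d',d')=I(\qy_1;\qy_2|\qy_0)\ge0 .
\]
Now average over i.i.d.\ $d$ and $d'$.
\end{IEEEproof}

Increasing $L$ amounts to deleting run boundaries at random. Hence $i_{N,L}$ is nonincreasing in $L$.

\begin{Lemma}\label{upper}
For every $N$, $i_{N,1}\le\Psi$.
\end{Lemma}

\begin{IEEEproof}
Write $i(\mu)$ for $i_{N,1}$ when the gains have law $\mu$. Fix $v,\tau>0$. The functional $i(\mu)-(1+\tau)\int\log(1+vd)\,\mu(\rmd d)$ is weakly continuous on the laws on $[0,\beta]$, so it has a maximizer $\mu$. Let $\qy_{\sim k}$ be $\qy$ without its $k$th entry, and put
\begin{equation}\label{Jdef}
J(d)\triangleq\frac1N\sum_kI\big((\qF\qx)_k;\sqrt d\,(\qF\qx)_k+z\,\big|\,\qy_{\sim k},\qD\big).
\end{equation}
By the chain rule, the derivative of $i$ at $\mu$ toward the point mass at $d$ is $J(d)-\int J\,\rmd\mu$. So $\mu$ is supported on the maximizers of $e^{J(d)}/(1+vd)^{1+\tau}$.

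The numerator is concave by (\ref{deriv}), with a uniformly chosen $k$ included in the side information. The denominator is strictly convex. The maximizer is therefore unique, and $\mu$ is a point mass at some $s$. Since $\qF$ is unitary, $i(\mu)=I(s)$, so the maximum of the functional is at most $\chi(v)$. Thus $i_{N,1}\le\chi(v)+(1+\tau)C(v)$. Take $v=v_+$ and let $\tau\to0$.
\end{IEEEproof}

\subsection*{B. The Coupling Induced by Runs}

Let $\bbT={\mathbb R}/{\mathbb Z}$. In matrix expressions, a continuous function $a$ on $\bbT$ stands for ${\rm diag}(a(j/N))$. All matrix sequences below have uniformly bounded operator norms. Put
\[
\|\qA\|_p\triangleq\Big(N^{-1}\Ex\sum_{j,l}|A_{jl}|^p\Big)^{1/p}.
\]
We call $\qA$ \emph{flat} if $\|\qA\|_4\to0$, and \emph{negligible} if $\|\qA\|_2\to0$. Both norms are at most any uniform bound on the operator norm. Negligible matrices are flat, and they remain negligible when multiplied by bounded matrices.

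Let $\qOm={\rm diag}(e^{2\pi\rmi j/N})$, and let $\bar\qK$ be the entrywise conjugate of $\qK$. Let $\calA$ consist of the limits of polynomials in $\qK,\bar\qK,\qOm,\qOm^{-1}$, taken in operator norm uniformly in $N$ and $\qD$. This algebra contains the continuous functions on $\bbT$. It is closed under transposition, conjugation, and continuous functions of Hermitian elements.

\begin{Lemma}\label{symbol}
For each $\qA\in\calA$ there is a continuous function $\sym(\qA)$ on $\bbT$, called its symbol, such that $\qA-\sym(\qA)$ is flat.
\end{Lemma}

\begin{IEEEproof}
A symbol is bounded by the operator norm, so it suffices to treat monomials. The matrix $\qF\qOm\qF^H$ is the cyclic shift, and $\bar\qK=\qF^H{\rm diag}(D_{-k})\qF$. A monomial therefore equals $\qOm^a\qF^H{\rm diag}(\phi_k)\qF$, where $\phi_k$ is a product of gains $D_{k+c}$ and $D_{-k+c}$ over fixed offsets $c$. Its $(j,l)$ entry is
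\[
e^{2\pi\rmi aj/N}\hat\phi(j-l),\qquad\hat\phi(m)\triangleq N^{-1}\sum_k\phi_ke^{2\pi\rmi km/N}.
\]
Replace $D_k$ by zero whenever its run began more than $R$ steps earlier. By Parseval's identity, this changes the monomial in $\|\cdot\|_2$ by an amount that vanishes as $R\to\infty$, uniformly in large $N$.

After this change, each $\phi_k$ depends on boundedly many marks, and each mark affects boundedly many $\phi_k$. Moreover $\Ex\phi_k$ equals a constant $\bar\phi_R$ for all but boundedly many $k$. Expanding the fourth power gives $\Ex|\hat\phi(m)-\bar\phi_R1_{m=0}|^4=O(N^{-2})$, uniformly in $m$. Sum over $m$ and let $R\to\infty$. The symbol is $e^{2\pi\rmi at}\lim_R\bar\phi_R$.
\end{IEEEproof}

To compute symbols, extend the i.i.d.\ marks and the gains to $k\in{\mathbb Z}$. Let $\calH$ be the space of square-integrable functions of the marks, and $\calH_0$ its zero-mean subspace. Write $e^{2\pi\rmi\Theta}$ for the unitary shift on $\calH$ that sends $D_k$ to $D_{k-1}$. A \emph{profile} is a positive Borel function on $\bbT$, bounded above and away from zero. For a profile $\lambda$, define
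\begin{equation}\label{Sdef}
\calS[\lambda](t)\triangleq\min_{\psi\in\calH_0}\Big\{\Ex\{D_0|1+\psi|^2\}+\langle\psi,\lambda(t+\Theta)\psi\rangle\Big\}.
\end{equation}
Let $\calS_\theta$ denote the same map for the gains $\theta D_k$.

\begin{Lemma}\label{Sprop}
The following hold.
\begin{itemize}
\item[(a)] If $\lambda$ is continuous, then $\sym((\qK+\lambda)^{-1})=1/(\lambda+\calS[\lambda])$. For constant $v$, $\calS[1/v]=\varsigma(v)$.
\item[(b)] The map $\calS$ is nondecreasing, commutes with translations, and satisfies $0<\calS[\lambda]\le\beta$.
\item[(c)] The function $\calS[\lambda]$ is continuous for every profile $\lambda$. If profiles $\lambda_n$ converge monotonically to a profile $\lambda$, then $\calS[\lambda_n]\to\calS[\lambda]$ pointwise.
\item[(d)] If $0<\theta<1$, then $\calS_\theta[\lambda]<\calS[\lambda]$ everywhere.
\end{itemize}
\end{Lemma}

\begin{IEEEproof}
(a) Consider a monomial in $\qK$ and $\qOm^{\pm1}$. By the preceding proof, its symbol at $t$ is obtained by substituting $D_0$ for $\qK$ and $e^{2\pi\rmi(t+\Theta)}$ for $\qOm$, and taking $\langle1,\cdot\,1\rangle$. Polynomial approximation gives
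\[
\sym((\qK+\lambda)^{-1})(t)=\langle1,H^{-1}1\rangle,\qquad H=D_0+\lambda(t+\Theta).
\]
Now use $\langle1,H^{-1}1\rangle^{-1}=\min_{\psi\in\calH_0}\langle1+\psi,H(1+\psi)\rangle$, and note that the shift fixes $1$ and preserves $\calH_0$. For $\lambda=1/v$ the symbol is $\varepsilon(v)$.

(b) The first two claims follow from (\ref{Sdef}). The upper bound follows by taking $\psi=0$, and positivity by comparison with a constant profile.

(c) A vector of $\calH_0$ that depends on finitely many marks has a trigonometric polynomial as its spectral density. Such vectors are dense, so every $\psi\in\calH_0$ has an integrable spectral density. It follows that $\lambda(t+\Theta)$ is strongly continuous on $\calH_0$, both in $t$ and under bounded pointwise convergence of $\lambda$. With $\Pi$ the projection onto $\calH_0$, the minimizer in (\ref{Sdef}) and the minimum are
\[
\psi=-(\Pi D_0\Pi+\lambda(t+\Theta))^{-1}\Pi D_0,\qquad\calS[\lambda](t)=\Ex\{D_0(1+\psi)\}.
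\]
Inversion preserves strong convergence of uniformly positive bounded operators, which proves (c).

(d) Since $\calS[\lambda]>0$, the last identity shows that $\Ex\{D_0|1+\psi|^2\}>0$. Use the same $\psi$ as a competitor for $\calS_\theta$.
\end{IEEEproof}

\subsection*{C. The Decoder and Its State Evolution}

Choose a continuous $b:\bbT\to[0,\beta]$ that vanishes outside $(0,\delta)$ and equals $\beta$ on an arc $\calB$ of positive length. By scaling the seed and adding noise, the decoder forms $\qy'=b^{1/2}\qx+\qz'$ with standard noise $\qz'$. It then computes $\qr=\qF^H\qD^{1/2}\qy+b^{1/2}\qy'$. The state evolution starts from $v^0\equiv P$ and reads
\begin{equation}\label{SE}
s^n=b+\calS[b+1/v^n],\qquad v^{n+1}=\nu(s^n).
\end{equation}
These are continuous profiles that depend neither on $N$ nor on the realized gains. Starting from $\qu^0={\bf 0}$, the decoder computes
\begin{subequations}\label{alg}
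\begin{align}
\qp^n&=\qu^n+\Big(1+\frac1{s^nv^n}\Big)\Big(\qK+b+\frac1{v^n}\Big)^{-1}\big(\qr-(\qK+b)\qu^n\big),\\
\hat x^n_j&=\eta_s(p^n_j),\qquad u^{n+1}_j=\frac{\hat x^n_j-s\,\mmse(s)\,p^n_j}{1-s\,\mmse(s)},\qquad\text{where }s=s^n(j/N).
\end{align}
\end{subequations}
The inverted matrix has bounded condition number and every step is Lipschitz. For fixed $n$, truncated Neumann series therefore reproduce the MSE to any fixed accuracy. This takes a bounded number of fast Fourier transforms and $O(N)$ scalar function evaluations.

\begin{Proposition}\label{P3}
Assume (A). For fixed $L$ and $n$,
\[
\lim_{N\to\infty}N^{-1}\Ex\|\hat\qx^n-\qx\|^2=\int_\bbT\mmse(s^n(t))\,\rmd t .
\]
\end{Proposition}

There are countably many monomials. Hence every subsequence of lengths has a further subsequence along which Lemma \ref{symbol} holds for almost every realization of the gains, simultaneously for all of $\calA$. The MSE given $\qD$ is uniformly bounded. So it suffices to fix such a realization, and we treat $\calA$ as deterministic for the rest of this subsection.

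The next two lemmas use real coordinates. Let $\qg,\qg'$ be independent standard Gaussian vectors, and put $\qg^\rho=\rho\qg+\sqrt{1-\rho^2}\,\qg'$. We use the standard facts
\begin{equation}\label{gauss}
\Cov(\phi,\phi')=\int_0^1\Ex\langle\nabla\phi(\qg),\nabla\phi'(\qg^\rho)\rangle\,\rmd\rho,\qquad
\Ex|\phi-\Ex\phi|^4\le C_0\Ex\|\nabla\phi\|^4,
\end{equation}
where $C_0$ is an absolute constant. We also use \cite[Thm.~2.2]{Cha}: for a Lipschitz $C^2$ function $\phi$, the total variation distance from $\phi(\qg)$ to the Gaussian with the same mean and variance is at most
\begin{equation}\label{second}
2\sqrt5\,\big(\Ex\|\nabla\phi\|^4\big)^{1/4}\big(\Ex\|\nabla^2\phi\|_{\rm op}^4\big)^{1/4}\big/{\sf Var}(\phi).
\end{equation}

Call a diagonal matrix $\qDe(\qg)$ \emph{regular} if its entries are bounded and its diagonal is a Lipschitz map into Euclidean ${\mathbb R}^N$, both uniformly in $N$. A \emph{chain} is a product $\qW_0\qDe_1\qW_1\cdots\qDe_r\qW_r$ with $r\ge0$, where each $\qW_i$ is deterministic and flat and each $\qDe_i$ is regular with mean zero.

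\begin{Lemma}\label{chain}
Let $\qQ$ be a chain. Then (i) $\qQ$ is flat, and (ii) $\Ex\{\qDe\qQ\qDe'\}$ is negligible whenever $\qDe,\qDe'$ are regular and at least one of them has mean zero.
\end{Lemma}

\begin{IEEEproof}
Claim (i) is trivial for $r=0$. Suppose it holds for chains with at most $r$ diagonal factors. We first prove (ii) for these chains. By transposition we may assume $\Ex\qDe={\bf 0}$. Apply the covariance formula to $(\qQ\qDe')_{jl}$ and $\Delta_{jj}$. Each diagonal factor $\tilde\qDe$, written as $\qQ\qDe'=\qA\tilde\qDe\qB$, contributes an average of
\[
(\qA\circ\qGa)\qB,\qquad\Gamma_{jm}=\langle\nabla\Delta_{jj}(\qg^\rho),\nabla\tilde\Delta_{mm}(\qg)\rangle,
\]
where $\circ$ is the entrywise product. The matrix $\qGa$ is a product of two bounded Jacobians, and $\qA$ is a flat chain. Hence $\|\qA\circ\qGa\|_2\le\|\qA\|_4\|\qGa\|_4\to0$.

Now let $\qQ=\qW_0\qDe_1\qQ'$ have $r+1$ diagonal factors. By (ii), $\Ex\qQ$ is negligible. Also, $\|\nabla Q_{jl}\|^2$ is at most a constant times the sum of $\sum_mA_{jm}^2B_{ml}^2$ over the splittings $\qQ=\qA\qDe_i\qB$. By the Cauchy--Schwarz inequality,
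\[
\sum_{j,l}\Big(\sum_mA_{jm}^2B_{ml}^2\Big)^2\le\|\qB\|_{\rm op}^4\sum_{j,m}A_{jm}^4 .
\]
Each $\qA$ is flat, so (\ref{gauss}) gives $\|\qQ-\Ex\qQ\|_4\to0$.
\end{IEEEproof}

A \emph{program} has finitely many \emph{inputs}, which are independent standard Gaussian vectors in ${\mathbb R}^N$, and finitely many \emph{fields}. Each field has the form $\qh=\qW\qq$, with $\qW\in\calA$ real and flat. Its \emph{source} $\qq$ has entries $q_j=f(j/N,g_j,h_j^<)$, where $g_j$ and $h_j^<$ list the $j$th entries of the inputs and of the earlier fields. We require $f$ and its first two derivatives in $(g,h^<)$ to be jointly continuous, and these derivatives to be bounded.

The \emph{limit law} at $t\in\bbT$, with expectation $\Ex_t$, is defined recursively. The inputs are standard Gaussian. The fields are zero-mean, jointly Gaussian and independent of the inputs, with
\begin{equation}\label{limitcov}
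\Ex_t\{hh'\}=\sym(\qW c\,\qW'^T)(t),\qquad c(t)=\Ex_t\{qq'\}.
\end{equation}
The program is \emph{centered} if $\Ex_tf=0$ and $\Ex_t\{\partial f/\partial h\}=0$ for every source, every field $h$ and every $t$.

\begin{Lemma}\label{program}
For a centered program, consider the squared Wasserstein-2 distance between the law of the $j$th entries of all inputs and fields and the limit law at $j/N$. Its average over $j$ tends to zero.
\end{Lemma}

\begin{IEEEproof}
Give the inputs depth zero, and give a field one more than the largest depth among the arguments of its source. We argue by induction on the depth, for all centered programs at once. Suppose the claim holds up to depth $n$, and consider depth $n+1$. All sources and fields are uniformly Lipschitz maps of the inputs.

Fix $\rho$. Running the first $n$ levels on both $\qg$ and $\qg^\rho$ gives a centered program of depth $n$. Call a diagonal matrix \emph{local} if its $j$th entry is a fixed bounded continuous function of $j/N$ and the $j$th entries of this doubled program, uniformly Lipschitz in the latter. Products of local matrices are local. By the induction hypothesis,
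\begin{equation}\label{split}
\text{local}=\text{regular with mean zero}+\text{continuous function on }\bbT+\text{negligible}.
\end{equation}
For the derivatives $\partial f/\partial h$, the continuous function is zero.

\emph{Covariances.} The Jacobian of a source with respect to an input is a finite sum of products $\qDe_1\qW_1\cdots\qDe_r\qW_r\qDe_*$ with $r\ge0$. Here the $\qDe_i$ are derivatives with respect to fields, and $\qDe_*$ is a derivative with respect to the input. By (\ref{gauss}), $\Cov(\qq,\qq')$ is an integral over $\rho$ of a sum of expectations of products
\[
\qDe_1\qW_1\cdots\qDe_r\qW_r\;\qDe\;\qW_{r'}'^T\qDe'_{r'}\cdots\qW_1'^T\qDe_1'
\]
with $\qDe$ local. We show by induction on $r+r'$ that each such expectation is diagonal up to a negligible matrix.

This is clear if $r=r'=0$. If exactly one of $r,r'$ is zero, Lemma \ref{chain}(ii) applies. Otherwise, split $\qDe$ by (\ref{split}). Its zero-mean part is handled by Lemma \ref{chain}(ii). For its continuous part $a$, split $\qW_ra\qW_{r'}'^T$ into a flat matrix and its symbol. The flat part is again handled by Lemma \ref{chain}(ii). The symbol merges with $\qDe_r$ and $\qDe'_{r'}$ into a local matrix, which lowers $r+r'$ by two.

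By dominated convergence in $\rho$, $\Cov(\qq,\qq')$ is diagonal up to a negligible matrix. The hypothesis at depth $n$ identifies that diagonal with $c$ in (\ref{limitcov}). Lemma \ref{symbol} then shows that $\Cov(h_j,h'_j)$ approaches (\ref{limitcov}) on average over $j$. The Jacobian of a field is flat by Lemma \ref{chain}(i), so $\Cov(h_j,g_j)=\Ex\{\partial h_j/\partial g_j\}$ tends to zero on average. Also $\|\Ex\qh\|^2=\|\qW\Ex\qq\|^2=o(N)$.

\emph{Gaussianity.} By the chain rule, $\nabla^2h_j$ is a finite sum of matrices $\qB^T{\rm diag}_l(Q_{jl}f''_l)\qB'$. Here $\qB,\qB'$ are bounded Jacobians, $f''_l$ is a bounded second derivative of a source at index $l$, and $\qQ$ is a chain up to a negligible matrix. Thus $\Ex\|\nabla^2h_j\|_{\rm op}^4$ is at most a constant times $\sum_{\qQ}\Ex\sum_lQ_{jl}^4$, which tends to zero on average.

Apply (\ref{second}) to linear combinations of the $j$th entries. Combinations whose variance tends to zero need no argument. This gives weak convergence outside a set of $o(N)$ indices. The centered entries have bounded fourth moments by (\ref{gauss}), so the claim follows.
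\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{P3}]
We may write $\qr=(\qK+b)\qx+(\qK+b)^{1/2}\qz$ with standard noise $\qz$. Put $\qq^n=\qu^n-\qx$ and $\qh^n=\qp^n-\qx$. Dropping the index $n$, let $\lambda=1/v$, $m=1/(s+\lambda)$ and $\qG=(\qK+b+\lambda)^{-1}$. Then (\ref{alg}) becomes
\[
\qh=\qW\qq+\qR\qz,\qquad\qW=(sm)^{-1}(\qG-m)\lambda,\qquad\qR=(sm)^{-1}\qG(\qK+b)^{1/2}.
\]
By Lemma \ref{Sprop}(a), $\sym(\qG)=m$. Hence $\qW$ is flat, and
\begin{equation}\label{varh}
\sym(\qW v\qW^H+\qR\qR^H)=(sm)^{-2}(m-m^2\lambda)=1/s .
\end{equation}

The next error is $q_j^{n+1}=f_n(j/N,x_j,h^n_j)$, where
\[
f_n(t,x,h)=\frac{\eta_s(x+h)-x-s\,\mmse(s)\,h}{1-s\,\mmse(s)},\qquad s=s^n(t).
\]
Let $h\sim\mathcal{CN}(0,1/s)$ be independent of $x$. The orthogonality principle gives $\Ex\{(\eta_s(x+h)-x)\bar h\}=\mmse(s)$. Together with the symmetry $(x,h)\mapsto(\rmi x,\rmi h)$, this yields
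\begin{equation}\label{orth}
\Ex f_n=\Ex\{f_n\bar h\}=\Ex\{f_nh\}=\Ex f_n^2=0,\qquad\Ex|f_n|^2=\nu(s).
\end{equation}

It remains to approximate this recursion by a centered program. Write $x_j=\phi(g_j)$ with Gaussian $g_j$ and measurable $\phi$. For $\tau>0$, choose a smooth compactly supported $\tilde\phi$ within $\tau$ of $\phi$ in $L^2$. Let $\tilde f_n$ be $f_n$ mollified in $(x,h)$ at scale $\tau$. Define
\[
\tilde q^0_j=\Ex\tilde\phi-\tilde\phi(g_j),\qquad
\tilde\qh^n=\qW\tilde\qq^n+\qR\qz,\qquad
\tilde q_j^{n+1}=\tilde f_n(j/N,\tilde\phi(g_j),\tilde h^n_j)-\ell_n(j/N,\tilde h_j^n).
\]
Here $\ell_n(t,\cdot)$ is the orthogonal projection of the first term onto the real-affine functions of $\tilde h^n$, under the limit law at $t$.

Split $\qR$ into its symbol and a flat matrix, and take real and imaginary parts. The recursion is then a program with inputs $g$ and $z$. Under the limit law, $(\tilde h^n,z)$ is Gaussian and independent of $g$. As long as $\tilde h^n$ is nondegenerate, Gaussian integration by parts shows that $\tilde q^{n+1}$ satisfies the centering conditions and is uncorrelated with $z$.

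Now let $\tau\to0$. By (\ref{limitcov}), (\ref{varh}), (\ref{orth}) and induction on $n$, the following hold uniformly in $t$. The limit covariance of $\tilde q^n$ tends to that of $\mathcal{CN}(0,v^n)$. The limit law of $\tilde h^n$ tends to $\mathcal{CN}(0,1/s^n)$, so it is nondegenerate for small $\tau$. The coefficients of $\ell_n$ tend to zero.

Since $f_n$ is Lipschitz, the same induction gives $\limsup_NN^{-1}\Ex\|\tilde\qh^n-\qh^n\|^2\to0$. Apply Lemma \ref{program} and then let $\tau\to0$. This shows that the pairs $(x_j,h_j^n)$ approach independent pairs with $h\sim\mathcal{CN}(0,1/s^n(j/N))$, in averaged squared Wasserstein-2 distance. The proposition follows because $\eta_s$ is Lipschitz.
\end{IEEEproof}

\subsection*{D. Threshold Saturation}

\begin{IEEEproof}[Proof of Proposition \ref{P2}]
By Lemma \ref{Sprop}(b), $v^n$ decreases and stays above $\nu(2\beta)$. By Lemma \ref{Sprop}(c), the limits $s^\infty$ and $v^\infty$ are continuous and form a fixed point of (\ref{SE}). Fix $v_1>v_+$. We show that $v^\infty\le v_1$ for all large $L$. We may assume $v_1<P$. The plan is to build a barrier inside the seed and slide it around the circle.

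\emph{Step 1: A potential for profiles.} By lower semicontinuity, the minimum of $U$ on $[v_1,P]$ exceeds $U(v_+)$. So there are $\theta\in(0,1)$ and $\gamma>0$ such that $U_\theta(v)\triangleq\chi(v)+C(\theta v)$ satisfies
\begin{equation}\label{gap}
U_\theta(v)\ge U_\theta(v_+)+3\gamma\qquad\text{for all }v\in[v_1,P].
\end{equation}
For a continuous profile $w$, let $\calC[w]\triangleq\limsup_NN^{-1}\Ex\log\det(\qI+\theta\qK w)$. We need three facts:
\begin{subequations}
\begin{align}
\calC[w]&\ge\int_\bbT C(\theta w),\label{Ca}\\
\lim_{L\to\infty}\calC[w]&=\int_\bbT C(\theta w)\quad\text{for fixed }w,\label{Cb}\\
\calC[w']-\calC[w]&\le\int_\bbT\log\frac{1+sw'}{1+sw}\quad\text{for continuous }w'\ge w,\text{ with }s=\calS_\theta[1/w].\label{Cc}
\end{align}
\end{subequations}
For (\ref{Ca}), apply Lemma \ref{merge} to a Gaussian signal with covariance $w$, and merge all runs into one.

For (\ref{Cb}), approximate the logarithm by a polynomial and $w$ by a trigonometric polynomial. The errors are uniform in $N$ and $L$. For large $N$, $N^{-1}\Ex\,{\rm tr}(\qK w)^r$ is then a fixed linear combination of moments $\Ex\{D_{c_1}\cdots D_{c_r}\}$ with bounded offsets. As $L\to\infty$, each moment tends to $\Ex D^r$, its value when all gains are equal.

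For (\ref{Cc}), put $\qQ=w^{-1}-w^{-1}(\theta\qK+w^{-1})^{-1}w^{-1}\succeq{\bf 0}$. The two log-determinants differ by $\log\det(\qI+(w'-w)^{1/2}\qQ(w'-w)^{1/2})$. By Hadamard's inequality this is at most $\sum_j\log(1+(w'-w)(j/N)\,Q_{jj})$. Lemma \ref{Sprop}(a) gives $\sym(\qQ)=s/(1+sw)$, and (\ref{Cc}) follows.

\emph{Step 2: The barrier.} Choose a continuous $w^0:\bbT\to[v_+,P]$, independent of $L$, that equals $P$ outside $\calB$. Let it equal $v_+$ on so much of $\calB$ that the mean of $U_\theta(w^0)$ over $\calB$ is at most $U_\theta(v_+)+\gamma$. Define
\[
w^{n+1}=\max\{w^0,\ \nu(\calS_\theta[1/w^n])\}.
\]
These profiles increase with $n$ and equal $P$ outside $\calB$. By Lemma \ref{Sprop}(c), their limit $w$ is continuous and satisfies
\begin{equation}\label{barrier}
w=\max\{w^0,\nu(\underline s)\},\qquad\underline s\triangleq\calS_\theta[1/w].
\end{equation}

Let $s=\calS_\theta[1/w^n]$. At each point, either $w^{n+1}=\nu(s)$ or $w^{n+1}=w^n=w^0$. By (\ref{tangent}), in both cases
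\[
\chi(w^{n+1})+\log(1+sw^{n+1})\le\chi(w^n)+\log(1+sw^n).
\]
Combining this with (\ref{Cc}), we see that $\int\chi(w^n)+\calC[w^n]$ is nonincreasing in $n$. By (\ref{Ca}), (\ref{Cb}) and Fatou's lemma, for all large $L$,
\[
\int_\bbT U_\theta(w)\le\int_\bbT\chi(w^0)+\calC[w^0]\le\int_\bbT U_\theta(w^0)+\gamma|\calB| .
\]
The mean of $U_\theta(w)$ over $\calB$ is thus at most $U_\theta(v_+)+2\gamma$. By (\ref{gap}), $\min w<v_1$.

\emph{Step 3: Sliding.} Let $T$ be the set of $\tau\in\bbT$ such that $v^\infty\le w(\cdot-\tau)$ everywhere. This set is closed. It contains $0$, because $v^\infty\le\nu(\beta)\le v_+\le w$ on $\calB$, while $w=P$ elsewhere.

If $\tau\in T$, then Lemma \ref{Sprop}(b) and (d) give
\[
s^\infty\ge\calS[1/v^\infty]\ge\calS[1/w](\cdot-\tau)>\underline s(\cdot-\tau).
\]
By continuity and compactness, $s^\infty>\underline s(\cdot-\tau')$ for all $\tau'$ near $\tau$. By (\ref{barrier}), $v^\infty=\nu(s^\infty)\le w(\cdot-\tau')$ for these $\tau'$. So $T$ is also open, and $T=\bbT$. Therefore $v^\infty\le\min w<v_1$.

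It follows that $s^\infty\ge\varsigma(v_1)$. As $n\to\infty$, the MSE in Proposition \ref{P3} therefore decreases to at most $\mmse(\varsigma(v_1))$. By (\ref{fixed}), this is less than $\varepsilon(v_+)+\kappa$ when $v_1$ is close to $v_+$. This proves the first statement. The converse is proved at the end of the next subsection.
\end{IEEEproof}

\subsection*{E. From Runs to Independent Selection}

Write $i_{N,L}(a)$, $\Psi(a)$ and $\varepsilon_+(a)$ for $i_{N,L}$, $\Psi$ and $\varepsilon(v_+)$ when $D$ is replaced by $D+a$, with $a\ge0$. This replacement amounts to an extra observation $\sqrt a\,\qx+\qz''$. So the derivative of the mutual information in $a$ is the Bayes-optimal MSE \cite{GSV}, with or without a seed. The function $\Psi(a)$ is concave and Lipschitz. By the envelope theorem, $\Psi'(a)=\varepsilon_+(a)$ for almost every $a$, and $\Psi'(0+)=\varepsilon(v_-)$.

\begin{IEEEproof}[Proof of Proposition \ref{P1}]
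Lemmas \ref{merge} and \ref{upper} give $i_{N,L}\le\Psi$. For the lower bound, fix $A>0$ and add a seed of size $\delta$ with gain $\beta+A$. Let $M_{N,L}(a)\le P$ be the Bayes-optimal MSE with this seed.

At $a=0$, the seed raises the mutual information per entry by at most $(\delta+1/N)(\beta+A)P$. At $a=A$, the mutual information per entry is at least $I(A)$. Hence, for every $L'\ge L$,
\[
i_{N,L}\ge i_{N,L'}\ge I(A)-\int_0^AM_{N,L'}(a)\,\rmd a-(\delta+1/N)(\beta+A)P .
\]
Apply the first statement of Proposition \ref{P2} to the gains $D+a\in[0,\beta+A]$. It gives $\limsup_{L'}\limsup_NM_{N,L'}(a)\le\varepsilon_+(a)$ for each $a$. Use Fatou's lemma in $N$ and then in $L'$, and let $\delta\to0$. We obtain
\[
\liminf_Ni_{N,L}\ge\Psi(0)+I(A)-\Psi(A).
\]
By (\ref{tangent}) and $\mmse(s)\le1/s$, we have $\Psi(A)\le I(A+\beta)\le I(A)+\beta/A$. Letting $A\to\infty$ proves $i_{N,L}\to\Psi$.

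Now consider row selection with $L=1$ and a unique minimizer $v$. With $J$ as in (\ref{Jdef}),
\[
\partial_\alpha i_{N,1}=J(\beta),\qquad\partial_\beta i_{N,1}=\alpha J'(\beta),\qquad{\rm MSE}=(1-\alpha)J'(0)+\alpha J'(\beta).
\]
The first derivative is nonincreasing in $\alpha$ and the second in $\beta$, so $i_{N,1}$ is concave in each parameter. Since the minimizer is unique, $\Psi$ is differentiable in each. The derivatives therefore converge:
\[
J(\beta)\to\log(1+\beta v),\qquad J'(\beta)\to v/(1+\beta v).
\]
On $[0,\beta]$, the concave function $e^J$ lies between its chord and its tangent at $\beta$. Both tend to $d\mapsto1+vd$, so $J(d)\to\log(1+vd)$. By (A), $\Ex|(\qF\qx)_k|^4$ is bounded uniformly in $N$ and $k$, and hence so is $|J''|$. It follows that $J'(0)\to v$, and the MSE tends to $\varepsilon(v)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse in Proposition \ref{P2}]
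The mutual information with the seed is concave in $a$. So for every $a>0$, the Bayes-optimal MSE with the seed is at least
\[
\frac{i_{N,L}(a)-i_{N,L}(0)-(\delta+1/N)\beta P}{a}\ \longrightarrow\ \frac{\Psi(a)-\Psi(0)-\delta\beta P}{a}.
\]
Choose $a$ small and then $\delta$ small, and use $\Psi'(0+)=\varepsilon(v_-)$.
\end{IEEEproof}

\section*{\sc IV. Discussions}

For row selection, the quantities above are explicit:
\[
U(v)=\chi(v)+\alpha\log\Big(1+\frac v{\sigma^2}\Big),\qquad
\varsigma(v)=\frac{\alpha}{\sigma^2+(1-\alpha)v},\qquad
\varepsilon(v)=(1-\alpha)v+\frac{\alpha\sigma^2v}{\sigma^2+v}.
\]
With $\Lambda=1/v$, equation (\ref{fixed}) is the fixed-point equation of \cite[Prop.~2]{WW} for a single block. At its solutions, the free entropy of \cite[Prop.~1]{WW} equals $-U(v)-\alpha$. The line $\alpha_{\sf c}$ in the phase diagram of \cite{WW}, where two minima of $U$ tie, is therefore the true Bayes-optimal transition of the randomly subsampled DFT.

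The proof of Proposition \ref{P3} also applies with $b=0$. The profiles are then constant, and the decoder stops at the largest solution of $v=\nu(\varsigma(v))$. This is the obstruction that defines the algorithmic threshold $\alpha_{\sf d}$. With long runs and a seed, Proposition \ref{P2} shows that the low-error solution is reached at every rate above $\alpha_{\sf c}$.

We next compare with matrices having i.i.d.\ $\mathcal{CN}(0,1/N)$ entries, whose rows have the same mean energy. Put $I^*(\varepsilon)\triangleq\sup_{s\ge0}\{I(s)-s\varepsilon\}$ and $G_0(\varepsilon)\triangleq\alpha\log(1+\varepsilon/\sigma^2)$. The replica MSE of this ensemble is a minimizer of $I^*+G_0$ over $\varepsilon\ge0$. The real-valued version of that formula is proved in \cite{RP,BMDK}.

\begin{Proposition}\label{P4}
For row selection, $\varepsilon(v_+)<\varepsilon_0$ for every minimizer $\varepsilon_0$ of $I^*+G_0$.
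\end{Proposition}

\begin{IEEEproof}
The map $v\mapsto\varepsilon(v)$ is an increasing bijection of $[0,\infty)$. With $\varepsilon=\varepsilon(v)$ and $\varsigma=\varsigma(v)$, define $G(\varepsilon)=C(v)-\log(1+\varsigma v)+\varsigma\varepsilon$. Differentiation gives $G'(\varepsilon)=\varsigma$. By (\ref{tangent}) and (\ref{jensen}),
\[
I^*(\varepsilon)+G(\varepsilon)\ge I(\varsigma)+C(v)-\log(1+\varsigma v)\ge U(\nu(\varsigma))\ge\Psi .
\]
By (\ref{fixed}), equality holds at $v=v_+$, so $\varepsilon(v_+)$ minimizes $I^*+G$. Since $\varepsilon(v)>(1-\alpha)v$ for $v>0$, we have $G'>G_0'$ on $(0,\infty)$. Adding the two minimality inequalities gives $(G-G_0)(\varepsilon(v_+))\le(G-G_0)(\varepsilon_0)$, and hence $\varepsilon(v_+)\le\varepsilon_0$.

By concavity of $G_0$, the point $\varepsilon_0$ also minimizes $I^*(\varepsilon)+G_0'(\varepsilon_0)\varepsilon$, so $\varepsilon_0=\mmse(G_0'(\varepsilon_0))$. We also have $\varepsilon(v_+)=\mmse(G'(\varepsilon(v_+)))$. Since $\mmse$ is strictly decreasing, equality is impossible.
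\end{IEEEproof}

For $L=1$, Proposition \ref{P1} extends to multidimensional DFTs whose longest side tends to infinity. The upper bound and the MSE argument use only unitarity. For the lower bound, Lemma \ref{merge} lets us make the gains depend only on the frequency along the longest side. The model then splits into one-dimensional copies.

Finally, we record what has not been proved. We do not establish the formula of \cite{WW} for general multi-block coupling matrices, since runs replace that construction. We do not treat real-valued signals, deterministic row sets, or arbitrary incoherent transforms. We also give no explicit bounds on the run length or on the number of iterations.

\section*{\sc V. Conclusion}

For signals satisfying (A), we have proved the replica formula for randomly selected DFT rows at every positive noise level, with no arithmetic condition on the length. Selecting the rows in long runs couples the system while keeping the rows orthonormal and the limiting mutual information unchanged. When the potential has a unique minimizer, a small seed then lets message passing approach the Bayes-optimal MSE, which is strictly below the Gaussian value. A natural next step is to determine how long the runs must be at a given distance from $\alpha_{\sf c}$.

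\end{document}
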